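# Equilibrium flows at and beyond the contraction threshold: convergence and sharp bounds on the period of cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an equilibrium flow $\partial_t x_t+\nabla_1\mathcal C(x_t,x_t)=0$ in a metric space can cycle. Assume that the mixed differences of $\mathcal C$ are bounded by $L$ times a product of distances. We prove that a non-constant periodic flow has period at least $4/L$. The constant 4 is optimal, already for mean field dynamics in the Wasserstein space over the plane, whereas Yorke's constant $2\pi$ is recovered in CAT(0) spaces.

Assume moreover that $\mathcal C$ is lower semicontinuous and geodesically $\lambda$-convex in its first argument, and that the flow solves the corresponding evolution variational inequality. At the threshold $\lambda=L$, relatively compact flows still converge to an equilibrium. For $0\le\lambda<L$ the period is at least $2\pi/\sqrt{L^2-\lambda^2}$ in CAT(0) spaces, and this value is attained. The same bound holds in every geodesic space, up to a factor that tends to 1 as $\lambda/L\uparrow1$.

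**Keywords:** equilibrium flows; mean field games; minimal period; Wirtinger inequality.

## 1 Introduction

Let $(\mathcal X,d)$ be a metric space of strategies, and let $\mathcal C(y,x)$ be the cost of playing $y$ when the crowd plays $x$. Turinici [17] introduced the *equilibrium flow*

$$\partial_t x_t+\nabla_1\mathcal C(x_t,x_t)=0 \tag{1}$$

in two formulations, called EDI and EVI. He obtained it as the limit of the relaxed best reply scheme

$$x_{k+1}\in\operatorname{argmin}_{y\in\mathcal X}\ \frac{d^2(y,x_k)}{2\tau}+\mathcal C(y,x_k). \tag{2}$$

Two constants govern (1): the modulus of convexity $\lambda$ of $\mathcal C$ in its first argument, and a bound $L$ on its mixed differences. If $\lambda>L$ the flow is a contraction. This inequality is singled out in [17, Remark 6] as the most restrictive requirement in applications. When it fails the crowd may cycle forever, and we ask how short such a cycle can be.

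Let $T$ be the period of a non-constant periodic flow and set $T_*=2\pi/\sqrt{L^2-\lambda^2}$. The table gives the answer under the assumptions of section 2.2. Here $c$ is an absolute constant.

| Assumptions | Any space | CAT(0) space |
|---|---|---|
| $(\mathbf H_1)$, EDI flow | $T\ge4/L$ (optimal) | $T\ge2\pi/L$ (optimal) |
| $(\mathbf H_1)$–$(\mathbf H_3)$, EVI flow, $0\le\lambda<L$ | $T\ge\max\{\frac{\sqrt3}{\pi},\,1-c(1-\frac\lambda L)^{1/6}\}\,T_*$ | $T\ge T_*$ (optimal) |
| $(\mathbf H_1)$–$(\mathbf H_3)$, EVI flow, $\lambda=L$ | no cycle | no cycle |

Thus the geometry of the strategy space can accelerate cycles by the factor $\pi/2$ and no more. For convex costs this advantage disappears near the threshold. We do not determine the best constant for a fixed $\lambda\in[0,L)$ outside CAT(0) spaces.

### 1.1 Motivation and literature review

Yorke [18] proved that periodic orbits of an $L$-Lipschitz vector field in $\mathbb R^n$ have period at least $2\pi/L$. The bound persists in Hilbert spaces [9], and the optimal constant for Banach spaces is 6 [5]. Robinson and Vidal-López [13] treated semilinear parabolic equations.

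The closest results are those of Mawhin and Walter [10] and of Herzog and Kunstmann [8]. They add a gradient term in a Hilbert space, possibly unbounded in [8], and obtain the optimal constant. Theorem 1 is the metric counterpart of these results.

All of these works use a linear structure. Mean field dynamics can have periodic solutions [14], but for them a Lipschitz bound on the drift says nothing about the period: the field $x\mapsto ix$ brings the uniform measure on a regular $m$-gon back to itself in time $2\pi/m$. Our bounds use instead the game structure, through the index $\Upsilon$ of [17].

Conger, Hoffmann and Savaré [6] recently developed a general theory of metric evolutions driven by bifunctions, under a one-sided dissipativity condition. At the threshold this condition gives non-expansiveness. It cannot give convergence, since rotations satisfy it. Theorem 3 shows that the two-sided condition of [17] does give convergence. In Hilbert spaces, results of this type are known for cocoercive and Krasnosel'skiĭ–Mann dynamics [1, 4].

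Wirtinger inequalities in CAT(0) spaces follow from Reshetnyak's theorem [12] and were studied by Gromov [7]. Toyoda [16] showed that they follow from the quadruple inequalities of [7, 15]. The proof of theorem 4 uses an averaged and quantitative form of this implication. In our case the quadruple inequalities come from the dynamics, without any curvature assumption.

## 2 Theoretical results

### 2.1 Reminders and motivation

Suppose first that $\mathcal X$ is Euclidean, $\mathcal C$ is smooth, and $\nabla_1\mathcal C$ is $L$-Lipschitz in the second argument. Freeze the crowd at a point $p$. Then (1) gives $|x_t'+\nabla_1\mathcal C(x_t,p)|\le L|x_t-p|$, and squaring yields

$$\frac d{dt}\mathcal C(x_t,p)+\frac12|x_t'|^2+\frac12|\nabla_1\mathcal C|^2(x_t,p)\le\frac{L^2}2d^2(x_t,p). \tag{3}$$

Integrating over a period, with $p$ the mean of the orbit, leads to $T\ge T_*$. This computation uses the scalar product, but every term of (3) has a metric meaning. Theorem 2 shows that (3) holds for EVI flows in any metric space.

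For an absolutely continuous curve we write $v_t=|x_t'|$ for the metric derivative, and call $t$ *regular* when it exists and is finite. The slope is

$$|\nabla_1\mathcal C|(x,p)=\limsup_{y\to x}\frac{(\mathcal C(x,p)-\mathcal C(y,p))^+}{d(x,y)}.$$

We denote by $\langle\cdot\rangle$ the time average over an interval, which is one period when the curve is periodic. We set

$$K=\langle v_t^2\rangle,\qquad V=\inf_{p\in\mathcal X}\langle d^2(p,x_t)\rangle .$$

For a $T$-periodic curve, let $D(h)=\langle d^2(x_t,x_{t+h})\rangle$ and let $\bar D$ be the mean of $D$ over a period. Cauchy–Schwarz gives $D(h)\le Kh^2$. Taking $p=x_s$ and averaging in $s$, we get

$$V\le\bar D\le T^2K/12. \tag{4}$$

In a geodesic CAT(0) space one has

$$V\le T^2K/(4\pi^2). \tag{5}$$

Indeed, by Reshetnyak's majorization theorem [12, 2], $x_t=f(z_t)$, where $z$ is a closed curve bounding a compact convex set $\Omega\subset\mathbb R^2$, $|z_t'|=v_t$, and $f:\Omega\to\mathcal X$ is 1-Lipschitz. Take $p=f(\langle z_t\rangle)$ and apply the classical Wirtinger inequality to $z$.

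### 2.2 Assumptions and EDI / EVI flows

The cost is real valued. If it takes the value $+\infty$, restrict $\mathcal X$ to its domain; completeness is never needed. Write

$$\omega(x,y)=\mathcal C(y,x)-\mathcal C(x,x).$$

A point $x$ is an equilibrium when $\omega(x,\cdot)\ge0$. We use the following assumptions.

$(\mathbf H_1)$ There is $L>0$ such that, for all $x,y,z$,
$$|\omega(x,y)+\omega(y,z)-\omega(x,z)|\le L\,d(x,y)\,d(y,z).$$

$(\mathbf H_2)$ For every $z$, the function $\mathcal C(\cdot,z)$ is lower semicontinuous.

$(\mathbf H_3)$ Any $y_0,y_1$ are joined by a constant speed geodesic $\gamma$ such that, for all $z\in\mathcal X$ and $s\in[0,1]$,
$$\mathcal C(\gamma_s,z)\le(1-s)\mathcal C(y_0,z)+s\,\mathcal C(y_1,z)-\tfrac\lambda2s(1-s)d^2(y_0,y_1).$$

Assumption $(\mathbf H_1)$ is $(\mathbf A_8)$ of [17], with $L=C_L$. It implies $\omega(x,y)+\omega(y,x)\le Ld^2(x,y)$. In $(\mathbf H_3)$ the geodesic must not depend on $z$, but no convexity of $d^2$ is required.

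The index of a curve is

$$\Upsilon(x,a,b)=\liminf\sum_k\omega(x_{t_k},x_{t_{k+1}}),$$

taken over divisions of $[a,b]$ whose mesh tends to zero.

**Definition 1 ([17]).** Let $(x_t)_{t>0}$ be locally absolutely continuous. It is an *EDI flow* if, for a.e. $t$ and all $s\ge t$,

$$\Upsilon(x,t,s)+\frac12\int_t^sv_r^2\,dr+\frac12\int_t^s|\nabla_1\mathcal C|^2(x_r,x_r)\,dr\le0. \tag{6}$$

It is an *$\mathrm{EVI}_\lambda$ flow* if, for every $y$ and a.e. $t$,

$$\frac12\frac d{dt}d^2(x_t,y)+\frac\lambda2d^2(x_t,y)\le\omega(x_t,y). \tag{7}$$

A *cycle* is a non-constant periodic flow, extended to $t\in\mathbb R$.

For the existence of flows we refer to [17, 6]. The next lemma adapts standard arguments (compare [11] and [6, Section 5.2]). It is proved in the appendix.

**Lemma 1.** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$, and let $x$ be an $\mathrm{EVI}_\lambda$ flow, $\lambda\in\mathbb R$.*

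1. *For $0<a<b$, $t>0$ and $y\in\mathcal X$,*
$$\begin{aligned}&\tfrac12d^2(x_b,y)-\tfrac12d^2(x_a,y)+\int_a^b\omega(x_t,x_r)\,dr\\&\qquad\le(b-a)\,\omega(x_t,y)+\int_a^b\Big(Ld(x_t,x_r)-\tfrac\lambda2d(x_r,y)\Big)d(x_r,y)\,dr.\end{aligned} \tag{8}$$
2. *If $y$ is another $\mathrm{EVI}_\lambda$ flow, then $e^{(\lambda-L)t}d(x_t,y_t)$ is non-increasing. So is $e^{(\lambda-L)t}v_t$ on the set of regular times.*
3. *The maps $x_t$, $\omega(p,x_t)$, $\omega(x_t,p)$ and $\omega(x_t,x_s)$ are locally Lipschitz in the time variables.*
4. *At every regular $t$,*
$$\omega(x_t,y)\ge\tfrac\lambda2d^2(x_t,y)-v_t\,d(x_t,y)\quad\text{for all }y, \tag{9}$$
$$\omega(x_t,x_{t+h})=-v_t^2h+o(h)\quad\text{as }h\downarrow0. \tag{10}$$
5. *The curve $x$ is an EDI flow.*

### 2.3 Period of cycles: general situation

**Theorem 1.** *Assume $(\mathbf H_1)$, and let $x$ be an EDI cycle with period $T$ and length $\ell$ over one period.*

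1. *We have $T\ge4/L$.*
2. *If $T=4/L$, then $d(x_s,x_t)=\frac\ell T\operatorname{dist}(t-s,T\mathbb Z)$ for all $s,t$. That is, the orbit is an isometrically embedded circle, travelled at constant speed.*
3. *If $\mathcal X$ is CAT(0), then $T\ge2\pi/L$.*

*Both constants are attained.*

**Proof.** Apply $(\mathbf H_1)$ to the triples $(p,x_{t_k},x_{t_{k+1}})$, sum, and let the mesh tend to zero. For every $p$ this gives

$$\big|\Upsilon(x,a,b)-\omega(p,x_b)+\omega(p,x_a)\big|\le L\int_a^bd(p,x_t)\,v_t\,dt. \tag{11}$$

In particular $\Upsilon$ is finite, so $v_t$ and $g_t=|\nabla_1\mathcal C|(x_t,x_t)$ are locally square integrable.

Let $t$ be a regular time at which (6) holds and which is a Lebesgue point of $v^2$ and $g^2$. By (11) with $p=x_t$ and the definition of the slope,

$$\Upsilon(x,t,t+h)=\omega(x_t,x_{t+h})+o(h)\ge-g_tv_th+o(h).$$

Then (6) gives $(v_t-g_t)^2\le0$. Hence $g=v$ a.e., and (6) becomes $\Upsilon(x,t,s)\le-\int_t^sv_r^2\,dr$. Taking $s=t+T$ in (11), we find

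$$\int_0^Tv_t^2\,dt\le L\int_0^Td(p,x_t)\,v_t\,dt\qquad\text{for all }p\in\mathcal X. \tag{12}$$

*Proof of items 1 and 2.* Take $p=x_s$. For $t\in[s,s+T]$ we have $d(p,x_t)\le\min(\sigma,\ell-\sigma)$, where $\sigma=\int_s^tv_r\,dr$. Therefore

$$\frac{\ell^2}T\le\int_0^Tv_t^2\,dt\le L\int_0^\ell\min(\sigma,\ell-\sigma)\,d\sigma=\frac{L\ell^2}4.$$

If $T=4/L$, the first inequality forces $v$ to be constant. The second then forces $d(x_s,x_t)=\min(\sigma,\ell-\sigma)$ for all $s$ and $t$.

*Proof of item 3.* By (12) and Cauchy–Schwarz, $K\le L^2V$. Now use (5).

The games of section 3.1 attain both constants. ∎

### 2.4 An energy inequality for a frozen crowd

**Theorem 2.** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$, and let $x$ be an $\mathrm{EVI}_\lambda$ flow for some $\lambda\in\mathbb R$. Then, for every $p\in\mathcal X$, inequality (3) holds for a.e. $t$.*

**Proof.** Set $\varphi(t)=\omega(p,x_t)=\mathcal C(x_t,p)-\mathcal C(p,p)$. Fix a regular $t$ at which $\varphi$ is differentiable, and write $v=v_t$ and $g=|\nabla_1\mathcal C|(x_t,p)$.

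If $g>0$, fix $\beta\in(0,g)$. By the definition of the slope, there is a sequence of pairs $(y,h)$ with $h\downarrow0$ such that

$$d(x_t,y)=\beta h,\qquad\omega(p,y)-\varphi(t)\le-\beta^2h.$$

If $g=0$, the same relations hold with $\beta=0$ and $y=x_t$. Put $w=\omega(x_t,y)$ and $\delta=d(x_{t+h},y)$, so that $\delta=O(h)$.

Use (8) on $[t,t+h]$. Its last integral is $O(h^3)$, so (10) gives

$$\frac{\delta^2}{2h}\le w+\frac h2(\beta^2+v^2)+o(h). \tag{13}$$

Next we estimate $\omega(x_{t+h},y)$ from both sides. By $(\mathbf H_1)$ for the triple $(x_t,x_{t+h},y)$ and by (10),

$$\omega(x_{t+h},y)\ge w+v^2h+o(h). \tag{14}$$

By $(\mathbf H_1)$ for the triple $(p,x_{t+h},y)$ and Young's inequality,

$$\begin{aligned}\omega(x_{t+h},y)&\le\omega(p,y)-\varphi(t+h)+L\,d(p,x_{t+h})\,\delta\\&\le-\beta^2h-\varphi'(t)h+\frac h2L^2d^2(p,x_t)+\frac{\delta^2}{2h}+o(h).\end{aligned} \tag{15}$$

Combine (13)–(15). The unknown quantity $w$ cancels. Dividing by $h$ and letting $h\downarrow0$ leaves

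$$\varphi'(t)+\tfrac12v^2+\tfrac12\beta^2\le\tfrac12L^2d^2(p,x_t).$$

Finally let $\beta\uparrow g$. ∎

### 2.5 Convergence and period of cycles: convex case

We first turn the slope term of (3) into a variance.

**Lemma 2.** *Let $\lambda>0$. Let $\Phi:\mathcal X\to\mathbb R$ be bounded below and $\lambda$-convex along some geodesic between any two points. If $x_t$ and $\Phi(x_t)$ are continuous on a compact interval, then on this interval*

$$\langle\Phi(x_t)\rangle\ge\inf\Phi+\tfrac\lambda2V.$$

**Proof.** Choose $q$ with $\Phi(q)\le\inf\Phi+\eta$. The point with parameter $s$ on the geodesic from $q$ to $x_t$ has value at least $\inf\Phi$. Hence

$$\Phi(x_t)-\inf\Phi+\eta/s\ge\tfrac\lambda2(1-s)\,d^2(q,x_t).$$

Average in $t$ and use $\langle d^2(q,x_t)\rangle\ge V$. Then let $\eta\downarrow0$, and afterwards $s\downarrow0$. ∎

**Proposition 1.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$ with $\lambda\ge0$, and let $x$ be an $\mathrm{EVI}_\lambda$ flow. On any interval $[a,b]\subset(0,\infty)$ and for every $p$,*

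$$K+\lambda^2V\le L^2\langle d^2(p,x_t)\rangle+\frac2{b-a}\big(\mathcal C(x_a,p)-\mathcal C(x_b,p)\big). \tag{16}$$

*In particular, every cycle satisfies*

$$K\le(L^2-\lambda^2)V. \tag{17}$$

**Proof.** If $\lambda=0$, integrate (3). Otherwise let $\Phi=\mathcal C(\cdot,p)$ and $g=|\nabla_1\mathcal C|(x_t,p)$, which is finite for a.e. $t$ by theorem 2. Convexity gives, for all $y$,

$$\Phi(y)\ge\Phi(x_t)-g\,d(x_t,y)+\tfrac\lambda2d^2(x_t,y)\ge\Phi(x_t)-\frac{g^2}{2\lambda}.$$

So $\Phi$ is bounded below and $g^2\ge2\lambda(\Phi(x_t)-\inf\Phi)$. Insert this into (3), integrate, and use lemma 2 to obtain (16). Over a period the last term of (16) vanishes, and taking the infimum in $p$ gives (17). ∎

**Theorem 3.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$ with $\lambda=L$, and let $x$ be a bounded $\mathrm{EVI}_\lambda$ flow.*

1. *We have $\int_1^\infty v_t^2\,dt<\infty$, and $v_t=o(t^{-1/2})$ along regular times. Moreover*
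$$\mathcal C(x_t,x_t)-\inf_y\mathcal C(y,x_t)=o(1/t).$$
2. *If $x_t$ has a cluster point $x^*\in\mathcal X$ as $t\to\infty$, then $x^*$ is an equilibrium and $x_t\to x^*$.*

**Proof.** *Proof of item 1.* Let $\Delta$ be the diameter of the orbit. Fix a regular $a$ and any $b>a$. Choose $p$ with $\langle d^2(p,x_t)\rangle\le V+\eta$ on $[a,b]$. Since $V\le\Delta^2$, we have $d(p,x_a)\le\Delta+\sqrt{\Delta^2+\eta}$. By $(\mathbf H_1)$ and (9),

$$\mathcal C(x_a,p)-\mathcal C(x_b,p)\le-\omega(x_a,x_b)+L\,d(p,x_a)\Delta\le v_a\Delta+L\,d(p,x_a)\Delta.$$

Letting $\eta\downarrow0$ in (16) gives

$$\int_a^bv_t^2\,dt\le2v_a\Delta+4L\Delta^2,$$

uniformly in $b$.

Let $\bar v_t$ be the supremum of $v_r$ over regular $r\ge t$. The speed is non-increasing by lemma 1, so $\frac t2\bar v_t^2\le\int_{t/2}^tv_r^2\,dr\to0$. By continuity, (9) holds for every $t$ with $\bar v_t$ in place of $v_t$. Hence $\omega(x_t,y)\ge-\bar v_t^2/(2L)$ for all $y$, which is the last assertion.

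*Proof of item 2.* Let $x_{t_n}\to x^*$ with $t_n\to\infty$. For any $y$, assumption $(\mathbf H_1)$ gives

$$\omega(x^*,y)\ge\omega(x^*,x_{t_n})+\omega(x_{t_n},y)-o(1).$$

By $(\mathbf H_2)$ and (9) it follows that $\omega(x^*,y)\ge\frac L2d^2(x^*,y)$. Thus $x^*$ is an equilibrium, and the constant curve $x^*$ is an $\mathrm{EVI}_L$ flow. By lemma 1, $d(x_t,x^*)$ is non-increasing, so it tends to zero. ∎

**Theorem 4.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$ with $0\le\lambda<L$. Let $x$ be an $\mathrm{EVI}_\lambda$ cycle with period $T$, and let $T_*=2\pi/\sqrt{L^2-\lambda^2}$.*

1. *We have $T\ge\frac{\sqrt3}\pi T_*$.*
2. *If $\mathcal X$ is CAT(0), then $T\ge T_*$.*
3. *There is an absolute constant $c$ such that, in any space $\mathcal X$,*
$$T\ge\big(1-c(1-\lambda/L)^{1/6}\big)\,T_*.$$

*For each $\lambda\in[0,L)$ the value $T_*$ is attained in the Euclidean plane.*

**Proof.** Items 1 and 2 follow from (17) combined with (4) and (5) respectively. The example is in section 3.1.

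*Proof of item 3.* Rescale the cost and time so that $L=1$, and write $\lambda=1-\varepsilon$. Taking $c\ge4$, we may assume $\varepsilon\le4^{-6}$. Let $M=\max D$. From $D(h)\le Kh^2$, (4) and (17),

$$M\le T^2K/4,\qquad K\le2\varepsilon V\le2\varepsilon M.$$

We shall show that the cycle satisfies (5) up to a factor $1+O(\varepsilon^{1/6})$.

**Step 1: on the orbit, $2\omega$ is close to $d^2$.** Put $\kappa=\varepsilon+\sqrt\varepsilon$ and $e_t=v_t^2/\sqrt\varepsilon$. Then $\kappa\le2\sqrt\varepsilon<1$ and $\langle e_t\rangle\le2\sqrt\varepsilon M$. By (9) and Young's inequality, for regular $t$ and all $y$,

$$2\omega(x_t,y)\ge(1-\kappa)\,d^2(x_t,y)-e_t. \tag{18}$$

Since $\omega(x,y)+\omega(y,x)\le d^2(x,y)$, it follows that for regular $s$,

$$2\omega(x_t,x_s)\le(1+\kappa)\,d^2(x_t,x_s)+e_s. \tag{19}$$

**Step 2: an averaged quadruple inequality.** Fix $h,k$ and $\theta\in(0,1)$, and write $\theta'=1-\theta$. For a.e. $t$, the four times defining

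$$P_1=x_t,\qquad P_2=x_{t+k},\qquad P_3=x_{t+h},\qquad P_4=x_{t+h+k}$$

are regular. Write $d_{ij}=d(P_i,P_j)$. Let $m$ be the point with parameter $\theta$ on the geodesic of $(\mathbf H_3)$ from $P_1$ to $P_3$. For $i=2,4$,

$$2\omega(P_i,m)\le2\theta'\omega(P_i,P_1)+2\theta\,\omega(P_i,P_3)-\lambda\theta\theta'd_{13}^2.$$

Add these two inequalities with weights $\theta$ (for $i=2$) and $\theta'$ (for $i=4$). Use (18) on the left and (19) on the right. The triangle inequality gives $\theta d^2(P_2,m)+\theta'd^2(P_4,m)\ge\theta\theta'd_{24}^2$, so

$$\begin{aligned}\theta\theta'\big[(1-\kappa)d_{24}^2+\lambda d_{13}^2\big]\le{}&(1+\kappa)\big[\theta\theta'(d_{12}^2+d_{34}^2)+\theta^2d_{23}^2+\theta'^2d_{14}^2\big]\\&+\theta(e_{t+k}+e_{t+h})+\theta'(e_t+e_{t+h+k}).\end{aligned}$$

The point $m$ no longer appears, so we can average in $t$. Bounding $D$ by $M$ in the error terms yields

$$2\theta\theta'D(h)\le2\theta\theta'D(k)+\theta^2D(h-k)+\theta'^2D(h+k)+7\sqrt\varepsilon M. \tag{20}$$

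**Step 3: a maximum principle.** Let $N=\lfloor\varepsilon^{-1/6}\rfloor\ge4$, $k=T/N$ and $s_j=\sin(\pi j/N)$. Set

$$q=\max_{1\le j\le N-1}D(jk)/s_j^2.$$

We claim that

$$q\,s_1^2\le D(k)+19\sqrt\varepsilon M. \tag{21}$$

This is clear if the maximum is attained at $j=1$ or $j=N-1$. Otherwise let $j$ be a maximizer and choose $\theta$ with $\theta/\theta'=s_{j+1}/s_{j-1}$. This ratio lies in $[1/3,3]$, because $\sin u/u$ decreases on $(0,\pi)$ and $s_j=s_{N-j}$. Hence $2\theta\theta'\ge3/8$. Dividing (20) with $h=jk$ by $2\theta\theta'$ gives

$$q\,s_j^2\le D(k)+q\,s_{j-1}s_{j+1}+19\sqrt\varepsilon M.$$

Since $s_j^2-s_{j-1}s_{j+1}=s_1^2$, this proves (21).

By Minkowski's inequality $\sqrt D$ is $\sqrt K$-Lipschitz. So $D$ is Lipschitz with constant $2\sqrt{MK}\le TK$. Compare $\bar D$ with its Riemann sum, and use $\sum_{j=0}^{N-1}s_j^2=N/2$ and (21):

$$\bar D\le\frac q2+\frac{T^2K}N\le T^2K\left(\frac{1+5N^2\sqrt\varepsilon}{2N^2s_1^2}+\frac1N\right)=\frac{T^2K}{2\pi^2}\big(1+O(\varepsilon^{1/6})\big). \tag{22}$$

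**Step 4: from chords to the variance.** The function $\Psi(y)=\langle\omega(x_t,y)\rangle$ is $\lambda$-convex along the geodesics of $(\mathbf H_3)$. Integrating (7) over a period shows that $\Psi\ge\frac\lambda2V$ everywhere. Lemma 2 therefore gives $\langle\Psi(x_s)\rangle\ge\lambda V$. On the other hand, by symmetrization,

$$\langle\Psi(x_s)\rangle=\frac1{2T^2}\int_0^T\!\!\int_0^T\big(\omega(x_t,x_s)+\omega(x_s,x_t)\big)\,dt\,ds\le\frac{\bar D}2.$$

Thus $V\le\bar D/(2\lambda)$. Together with (17) and (22),

$$K\le(1-\lambda^2)\frac{T^2K}{4\pi^2}\big(1+O(\varepsilon^{1/6})\big),$$

where the implied constant is absolute. Since $K>0$, item 3 follows. ∎

### 2.6 Cycles of the numerical scheme

**Proposition 2.** *Assume $(\mathbf H_1)$ and $(\mathbf H_3)$ with $\lambda\in\mathbb R$. Any non-constant $N$-periodic sequence satisfying (2) obeys*

$$N\tau L\ge4+2\lambda\tau.$$

**Proof.** Let $d_k=d(x_k,x_{k+1})$ and $\ell=\sum d_k$, where sums run over one period. Compare the minimizer $x_{k+1}$ with the point $\gamma_s$ on the geodesic from $x_k$ to $x_{k+1}$. Dividing by $1-s$ and letting $s\uparrow1$ gives

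$$\omega(x_k,x_{k+1})\le-\Big(\frac1\tau+\frac\lambda2\Big)d_k^2.$$

Now telescope $(\mathbf H_1)$ from the base point $x_j$, and average over $j$ with weights $d_j/\ell$:

$$\Big(\frac1\tau+\frac\lambda2\Big)\sum_kd_k^2\le\frac L\ell\sum_{j,k}d_jd_k\,d(x_j,x_k).$$

Place points $u_k$ on a circle of length $\ell$ with consecutive gaps $d_k$, and let $\nu=\sum_k(d_k/\ell)\,\delta_{u_k}$. Then $d(x_j,x_k)\le\operatorname{dist}(u_j,u_k)$. If $A_r$ is the half circle starting at $r$, then

$$\operatorname{dist}(u,u')=\frac12\int_0^\ell|1_{A_r}(u)-1_{A_r}(u')|\,dr.$$

Hence the $\nu\otimes\nu$-mean of the distance is $\int_0^\ell\nu(A_r)(1-\nu(A_r))\,dr\le\ell/4$. The right-hand side above is thus at most $L\ell^2/4\le\frac{LN}4\sum d_k^2$. ∎

## 3 Applications

### 3.1 Two extremal games

**A game on the circle.** Let $\mathcal X=\mathbb R/\ell\mathbb Z$ and $\mathcal C(y,x)=k(y-x)$, where

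$$k'(s)=L\big(|s|-\ell/4\big)\quad\text{for }|s|\le\ell/2. \tag{23}$$

The function $k$ is periodic because $k'$ has mean zero. Since $|k''|\le L$, assumptions $(\mathbf H_1)$–$(\mathbf H_3)$ hold with $\lambda=-L$. The inequality $k(s)-k(0)\ge k'(0)s-Ls^2/2$ shows that $x_t=L\ell t/4$ is an $\mathrm{EVI}_{-L}$ flow. Its period is $4/L$.

For $\tau L=4/(N-4)$ with $N>8$, the scheme (2) advances by $\ell/N$ at each step, and $N\tau L=4+4\tau L$. So the constant 4 in proposition 2 is optimal as well.

**A game in the plane.** Identify $\mathbb R^2$ with $\mathbb C$, and denote the scalar product by a dot. For $0\le\lambda<L$ let $\mu=\sqrt{L^2-\lambda^2}$ and

$$\mathcal C(y,x)=\tfrac\lambda2|y|^2-\big((\lambda+i\mu)x\big)\cdot y. \tag{24}$$

Assumptions $(\mathbf H_1)$–$(\mathbf H_3)$ hold, and (1) reads $x'=i\mu x$. The period is $T_*$, and (3) is an equality for $p=0$. In particular, theorem 3 fails for every $\lambda<L$.

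### 3.2 Mean field dynamics with non-reciprocal interaction

Let $U\in C^2(\mathbb R^n\times\mathbb R^n)$ have bounded second derivatives, with

$$\nabla^2_{xx}U\ge\lambda I,\qquad\|\nabla^2_{xy}U\|\le L.$$

No symmetry of $U$ is assumed. For $\sigma\ge0$ consider

$$\partial_t\rho=\sigma\Delta\rho+\operatorname{div}\Big(\rho\int\nabla_xU(x,y)\,\rho(dy)\Big). \tag{25}$$

Let $\mathcal X=(\mathcal P_2(\mathbb R^n),\mathbb W_2)$, restricted to measures of finite entropy if $\sigma>0$. By a solution we mean a locally absolutely continuous curve in $\mathcal X$ that solves (25) in the sense of distributions. We require its velocity field

$$w_t=-\sigma\frac{\nabla\rho_t}{\rho_t}-\int\nabla_xU(\cdot,y)\,\rho_t(dy)$$

to satisfy $\int|w_t|^2d\rho_t\in L^1_{\rm loc}$.

**Corollary 1.** *Let $\rho$ be a non-constant $T$-periodic solution of (25).*

1. *We have $T\ge4/L$. If $n=1$, then $T\ge2\pi/L$.*
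2. *Necessarily $\lambda<L$. If $\lambda\ge0$, items 1 and 3 of theorem 4 hold, and $T\ge T_*$ when $n=1$.*
3. *For $n\ge2$ and $\sigma=0$, the constant 4 cannot be increased, even for smooth $U$.*
4. *For $n\ge2$, $0<\lambda<L$ and any $\sigma\ge0$, the value $T_*$ is attained for some $U$.*

**Proof.** *Proof of items 1 and 2.* Take

$$\mathcal C(\xi,\eta)=\iint U(x,y)\,\xi(dx)\eta(dy)+\sigma\int\xi\log\xi.$$

The entropy cancels in $(\mathbf H_1)$. Moreover

$$|U(x,y)-U(x',y)-U(x,y')+U(x',y')|\le L|x-x'|\,|y-y'|,$$

and integrating against a product of optimal plans gives $(\mathbf H_1)$. Assumptions $(\mathbf H_2)$ and $(\mathbf H_3)$ are the lower semicontinuity and displacement convexity of potential energies and of the entropy [3, Section 9.3].

For a.e. $t$, the field $-w_t$ belongs to the subdifferential of $\mathcal C(\cdot,\rho_t)$ at $\rho_t$ [3, Section 10.4]. The formula for the derivative of $\mathbb W_2^2$ [3, Theorem 8.4.7] then gives (7). When $n=1$, quantile functions identify $\mathcal X$ with a convex subset of $L^2(0,1)$, which is CAT(0). Now apply lemma 1 and theorems 1, 3 and 4.

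*Proof of item 3.* It suffices to treat $n=2$. Fix $\eta\in(0,1/2)$. Mollifying (23) with $\ell=2\pi$ and $L=1$, we obtain a smooth $2\pi$-periodic $k$ with $|k''|\le1$ and $k'(0)\le-\pi/2+\eta$. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 near 1, and supported in $[1-\eta,1+\eta]$. For an integer $m$ set

$$U_m(re^{i\theta},r'e^{i\theta'})=m^{-2}\chi(r)\chi(r')\,k\big(m(\theta-\theta')\big).$$

In $\nabla^2_{xy}U_m$, the term in which both derivatives fall on $k$ has norm at most $(1-\eta)^{-2}$. All other terms are $O(1/m)$. So we may take $L=(1-\eta)^{-2}+O(1/m)$.

Consider the uniform measure on a regular $m$-gon inscribed in the unit circle. For any two vertices $x,y$ we have $\nabla_xU_m(x,y)=m^{-1}k'(0)\,ix$. The polygon therefore rotates with angular speed $|k'(0)|/m$. The measure returns to itself after a rotation by $2\pi/m$, so

$$T=\frac{2\pi}{|k'(0)|}\le\frac{2\pi}{\pi/2-\eta}.$$

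Letting $m\to\infty$ and then $\eta\to0$ gives $TL\to4$.

*Proof of item 4.* Take for $U$ the function (24), adding $\frac\lambda2|x|^2$ in the remaining coordinates. The Gaussian with covariance $(\sigma/\lambda)I$ and mean $e^{i\mu t}$ solves (25); for $\sigma=0$ it is a Dirac mass. ∎

**Remark 1.** In item 3 each individual needs the time $mT$ to return to its position. This is why the crowd can cycle faster than Yorke's theorem allows for the system of particles.

### 3.3 Games with several agent types

The game of [17, Proposition 1] has a convex action set $Y$ and an interaction term $\epsilon\phi$. It is shown there to converge for small $\epsilon$.

The distance used in [17] dominates $\mathbb W_2$ between the action marginals. Hence, for every $\epsilon>0$, assumption $(\mathbf H_1)$ holds with $L=\epsilon\sup_{Y\times Y}\|\nabla^2_{12}\phi\|$. By theorem 1, its cycles have period at least $4/L$, whatever the potential and the distribution of types. If $Y$ is an interval, conditional quantile functions identify the strategy space with a convex subset of a Hilbert space, and the period is at least $2\pi/L$.

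## A Proof of lemma 1

**Step 1.** By $(\mathbf H_1)$,

$$\omega(x_r,y)\le\omega(x_t,y)-\omega(x_t,x_r)+L\,d(x_t,x_r)\,d(x_r,y).$$

The function $r\mapsto\omega(x_t,x_r)$ is lower semicontinuous, hence measurable and locally bounded below. Inserting the last inequality into (7) and integrating gives (8).

This function also vanishes at $r=t$, so its lower limit there is non-negative. Apply (8) on $[t,t+h]$ and on $[t-h,t]$. For every $t$ and $y$, both upper Dini derivatives of $r\mapsto\frac12d^2(x_r,y)$ at $t$ are then at most $\omega(x_t,y)-\frac\lambda2d^2(x_t,y)$. At a regular time they are at least $-v_t\,d(x_t,y)$. This proves (9).

**Step 2.** Let $x,y$ be two flows and $F(s,t)=\frac12d^2(x_s,y_t)$. By [3, Lemma 4.3.4], for a.e. $t$ the derivative of $F(t,t)$ is at most the sum of the upper left Dini derivative in the first variable and the upper right one in the second. By step 1,

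$$\frac12\frac d{dt}d^2(x_t,y_t)\le\omega(x_t,y_t)+\omega(y_t,x_t)-\lambda d^2(x_t,y_t)\le(L-\lambda)\,d^2(x_t,y_t).$$

This gives the first part of item 2. The second part follows by taking $y_t=x_{t+h}$ and letting $h\downarrow0$. In particular $x$ is locally Lipschitz.

**Step 3.** Let $\varphi(t)=\omega(p,x_t)$ and fix a compact time interval. By $(\mathbf H_1)$ and (9), there is a constant $A$ such that, for regular $t$ and all $s$ in this interval,

$$\varphi(s)-\varphi(t)\ge\omega(x_t,x_s)-L\,d(p,x_t)\,d(x_t,x_s)\ge-A|s-t|.$$

By lower semicontinuity of $\varphi$, the resulting bound $\varphi(t)\le\varphi(s)+A|s-t|$ extends to all $t$. So $\varphi$ is Lipschitz on the interval. Assumption $(\mathbf H_1)$ then gives $\omega(x_t,x_s)=O(|s-t|)$ uniformly, and one more application of it gives the rest of item 3.

**Step 4.** For regular $t$, the function $f(h)=\omega(x_t,x_{t+h})+v_t^2h$ is Lipschitz near $0$. By (9), $f(h)\ge-o(h)$. By (8) on $[t,t+h]$ with $y=x_t$, we have $\int_0^hf\le o(h^2)$. Hence $\int_0^h|f|=o(h^2)$. For a Lipschitz function this forces $f(h)=o(h)$, which is (10).

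**Step 5.** By (9) and (10), $|\nabla_1\mathcal C|(x_t,x_t)=v_t$ at regular times. By (10) and $(\mathbf H_1)$,

$$|\varphi'(t)+v_t^2|\le L\,d(p,x_t)\,v_t\quad\text{for a.e. }t.$$

Taking $p=x_{t_k}$ and integrating,

$$\omega(x_{t_k},x_{t_{k+1}})=-\int_{t_k}^{t_{k+1}}v_r^2\,dr+O\big(|t_{k+1}-t_k|^2\big).$$

Therefore $\Upsilon(x,t,s)=-\int_t^sv_r^2\,dr$, and (6) holds with equality. ∎
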